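# THE CONJUGATE GRADIENT METHOD FOR QUASILINEAR ELLIPTIC EQUATIONS: LOCAL CONVERGENCE AT THE CHEBYSHEV RATE

Claude

*Autonomous unpublished manuscript*

**Introduction.** For a self-adjoint linear equation with spectral bounds $0<a\le A$, the conjugate gradient (CG) method converges at least with the Chebyshev ratio $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa=A/a$. Daniel [6] proved this in Hilbert space, applied it to linear elliptic equations with one Poisson problem per step, and asserted the same ratio for nonlinear operator equations near a solution.

Two obstacles keep that nonlinear theory from reaching quasilinear elliptic equations. First, it needs a derivative which is Lipschitz in the Hilbert norm. The derivative of a quasilinear operator responds to the maximum norm of the gradient, and on a mesh of width $h$ in dimension $d$ the Lipschitz constant generally grows like $h^{-d/2}$. Second, the proof of [6, Theorem 2.1.2] identifies the search direction with the residual, which is legitimate only after a restart; see the correction [7].

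Restarted methods were analyzed by Cohen [3]. Crowder and Wolfe [5] and Powell [20] showed that convergence without restarts can be merely linear. The best published worst-case bounds that we know for the classical unrestarted methods [8] do not improve on steepest descent. Nonlinear CG has long been applied to elliptic problems [1], [4], [9], [12], but we know of no mesh-independent estimate for it with the Chebyshev ratio in the quasilinear case. Mesh-independent acceleration is known for gradient methods whose parameters are set from convexity constants [18].

We prove three results for CG with exact line searches.

*The Chebyshev estimate holds locally for smooth quasilinear variational systems* (Theorem 2.3.1). Let the second variation at a smooth solution be bounded below by $a$, with coefficients bounded by $A$. If $m>2d\sqrt\kappa$ and the initial error is small in $H^{m+1}$, the linear estimate holds at every step, with $a,A$ changed arbitrarily little. This covers the Fletcher–Reeves method without restarts, and the methods of Daniel and Polak–Ribière with Powell's restart test. No global convexity is assumed. The estimate is uniform over fine Galerkin spaces of approximation order $m+1$ which satisfy an inverse inequality.

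*The order $\sqrt\kappa$ of smoothness is necessary* (Theorem 2.4.1). For each $\kappa\ge1600$ there is such an equation, nonconvex away from the solution, for which the Fletcher–Reeves method is not even locally convergent in $C^{m+1}$ when $m\le\sqrt\kappa/40$.

*Absolutely continuous spectrum makes the test and the extra smoothness unnecessary* (Theorems 2.1.1 and 2.2.1). If the direction of the initial error has an absolutely continuous component for the linearized operator, Powell's test can be dropped. If its spectral density is positive almost everywhere on $[a,A]$, and the coefficients lie pointwise between $a$ and $A$, then $m>d/2$ suffices. We verify this condition for generic directions in scalar one-dimensional problems with nonconstant linearized coefficient. Without some spectral condition, the assertion of [6, Theorem 2.1.2] is false, even in $\mathbb R^3$ (Theorem 2.4.2).

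Several tools are borrowed. Comparing a perturbed recurrence with an exact one for a tridiagonal matrix is the idea of Paige [17] and Greenbaum [11]. The invariant in §1.2 is of the kind familiar from the discrete Neumann system [23], and the pivot recurrence there is that of the Gauss–Radau error bound [14]. The commutator in §1.1 is classical in spectral theory [22]. Balancing growth in a strong norm against decay in a weak one goes back to Nash and Moser [15], although here no smoothing enters the iteration.

## 1. Linear equations with slightly varying operators.

**1.0. The recurrences.** *Throughout, $T$ is a self-adjoint operator in a real Hilbert space $\mathfrak H$, with $0<aI\le T\le AI$.* Put $\rho=\exp(-1/(14\sqrt\kappa))$. A *run* of length $n$ and size $\eta$ is a sequence satisfying $p_0=r_0$ and, for $0\le k<n$,

$$r_k\neq0,\qquad r_{k+1}=r_k-c_kT_kp_k,\qquad \langle r_{k+1},p_k\rangle=0,\qquad p_{k+1}=r_{k+1}+b_kp_k.$$

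Here $b_k$ is given throughout by one of the rules of Fletcher–Reeves [10], Polak–Ribière [19] or Daniel [6]:

$$\text{(FR)}\ \ \frac{\|r_{k+1}\|^2}{\|r_k\|^2},\qquad \text{(PR)}\ \ \frac{\langle r_{k+1},r_{k+1}-r_k\rangle}{\|r_k\|^2},\qquad \text{(D)}\ \ -\frac{\langle r_{k+1},\hat T_kp_k\rangle}{\langle p_k,\hat T_kp_k\rangle}.$$

The operators $T_k,\hat T_k$ are self-adjoint and within $\eta_k=\eta\rho^k$ of $T$ in norm.

*Powell's test* [21] replaces $b_k$ by zero when $|\langle r_{k+1},r_k\rangle|\ge\frac15\|r_{k+1}\|^2$. We call (FR) without the test, and (PR) or (D) with it, the *protected* rules. The *unprotected* rules are (PR) and (D) without it.

Constants $C$, and the bounds on $\eta$ implied by the word "small", never depend on $n$ or on $\mathfrak H$. Define

$$v_k=\frac{r_k}{\|r_k\|},\quad q_k=\frac{p_k}{\|r_k\|},\quad t_k=\frac{\|r_{k+1}\|}{\|r_k\|},\quad \tau_k=\frac{b_k}{t_k},\quad \beta_k=\frac{t_k}{c_k},$$

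$$d_k=\tau_k-t_k,\quad \omega_k=\langle v_k,v_{k+1}\rangle,\quad o_k=\beta_k\omega_k,\quad e_k=\langle T_kq_k,q_{k+1}\rangle .$$

Quantities with index $-1$ are zero. If $r_n=0$, we put $v_n=q_n=0$ and $\tau_{n-1}=0$. Then

$$t_kv_{k+1}=v_k-c_kT_kq_k,\qquad q_{k+1}=v_{k+1}+\tau_kq_k,\qquad\langle v_k,q_k\rangle=1. \tag{1.0.1}$$

Inner products of the first equation with $q_k$, $v_k$ and $q_{k+1}$ give

$$1/c_k=\langle T_kq_k,q_k\rangle,\qquad o_k=\tau_{k-1}\langle T_kq_k,q_{k-1}\rangle,\qquad c_ke_k=\omega_k+d_k. \tag{1.0.2}$$

**LEMMA 1.0.1.** *For small $\eta$ we have $\|q_k\|\le6\kappa$, the numbers $c_k,1/c_k,t_k,|\tau_k|$ are at most $C$, and*

$$|o_k|\le C\eta,\qquad |o_k-o_{k-1}|\le C\eta_k.$$

*For protected rules $|d_k|\le C\sqrt{\eta_k}$; for unprotected rules $\beta_k|d_k|\le C\eta_k$.*

*Proof.* Suppose that $\|q_j\|\le6\kappa$ for $j\le k$. Then (1.0.1), (1.0.2) and the rules bound $c_j,1/c_j,t_j,\tau_j$ for $j\le k$, and also $\|q_{k+1}\|$. Moreover $o_j=\tau_{j-1}e_{j-1}+O(\eta_j)$.

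Under (FR) we have $d_j=0$, so $\tau_je_j=o_j$ and $o_j-o_{j-1}=O(\eta_j)$. Under (PR) we have $e_j=0$, under (D) we have $e_j=O(\eta_j)$, and at a restart $\tau_j=0$. For these rules, therefore, $o_j=O(\eta_j)$. In every case $\tau_ke_k=O(\eta)$, and

$$\tfrac a2\|q_{k+1}\|^2\le\langle T_kq_{k+1},q_{k+1}\rangle=\langle T_kq_{k+1},v_{k+1}\rangle+\tau_ke_k\le2A\|q_{k+1}\|+A .$$

Thus $\|q_{k+1}\|\le6\kappa$, which completes the induction.

For (PR) and (D) we have shown that $t_k|\omega_k|\le C\eta_k$, and $d_k=-\omega_k+O(\eta_k)$ except at a restart. This settles the unprotected case. If the test is used and no restart occurs, then $|\omega_k|<t_k/5$, so $\omega_k^2\le C\eta_k$. At a restart $d_k=-t_k$ and $t_k\le5|\omega_k|$, so $d_k^2\le C\eta_k$. ∎

Apply $T$ to $v_k=q_k-\tau_{k-1}q_{k-1}$ and use (1.0.1). With $\alpha_k=1/c_k+t_{k-1}\beta_{k-1}$, we obtain

$$Tv_k=\alpha_kv_k-\beta_kv_{k+1}-\beta_{k-1}v_{k-1}+f_k,\qquad \|f_k\|\le C(\eta_k+|d_{k-1}|). \tag{1.0.3}$$

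**1.1. Absolutely continuous spectrum.** For an unprotected rule the danger is a very small $\beta_k$, that is, near termination. We show that absolutely continuous spectrum excludes this for all time.

For $v\in\mathfrak H$, let $\psi[v]$ be the square root of the density of the absolutely continuous part of its spectral measure for $T$. This is the pointwise norm of $v$ in a direct integral representation of the absolutely continuous part of $T$. Hence $v\mapsto\psi[v]$ is nonexpansive from $\mathfrak H$ to $L^2(a,A)$.

There is a linear contraction $\Gamma:\mathfrak H\to L^2(a,A)$ with $\Gamma T=\lambda\Gamma$ and $\Gamma v_0=\psi[v_0]$. To obtain it, project on the cyclic subspace of $v_0$, pass to its spectral representation, discard the singular part and multiply by $\psi[v_0]$. Put $\psi_k=\Gamma v_k$.

**LEMMA 1.1.1.** *For every measurable $E\subset[a,A]$ and $k<n$,*

$$\frac1{2\pi}\Big(\int_E\psi_0\Big)^2\le\beta_k\|\psi_k\|_{L^2(E)}\|\psi_{k+1}\|_{L^2(E)}+\sum_{j\le k}\|f_j\|.$$

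*Proof.* Let $\chi_j=1_E\psi_j$, and let $H$ be the Hilbert transform on $L^2(\mathbb R)$. It is a skew-adjoint isometry, and $\lambda H\chi-H(\lambda\chi)=\pi^{-1}\int\chi$ for $\chi$ of compact support. Therefore

$$\langle\lambda\chi_j,H\chi_j\rangle=\frac1{2\pi}\Big(\int\chi_j\Big)^2,\qquad\langle\chi_j,H\chi_j\rangle=0.$$

Apply $1_E\Gamma$ to (1.0.3) and take the inner product with $H\chi_j$. With $Z_j=\beta_j\langle\chi_j,H\chi_{j+1}\rangle$, this yields

$$\frac1{2\pi}\Big(\int\chi_j\Big)^2\le Z_j-Z_{j-1}+\|f_j\|.$$

Sum over $j\le k$ and keep only the first term on the left. ∎

**COROLLARY 1.** *Suppose that $\int\psi_0\ge\mu>0$. For small $\eta$ and every rule, $\beta_k\ge\mu^2/4\pi$ and $|d_k|\le C\sqrt{\eta_k}$. The constants now depend also on $\mu$.*

*Proof.* If both statements hold before index $k$, then $\sum_{j\le k}\|f_j\|\le C\sqrt\eta\le\mu^2/4\pi$. Lemma 1.1.1 with $E=[a,A]$ gives the first statement at $k$, and Lemma 1.0.1 gives the second. ∎

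Call a run *admissible* if its rule is protected, or if $\int\psi_0\ge\mu$ for a fixed $\mu>0$. For admissible runs of small size,

$$\sum_k\|f_k\|\le C\sqrt\eta,\qquad 1+|b_k|\le2Ac_k. \tag{1.1.1}$$

The second inequality follows from $|b_k|\le t_k^2+c_k\beta_k|d_k|$ and

$$1+t_k^2-2c_ko_k=c_k^2\|T_kq_k\|^2\le c_k\|T_k\|.$$

**1.2. The Chebyshev estimate.** Let $K_n$ be the symmetric tridiagonal matrix with diagonal $\alpha_0,\dots,\alpha_{n-1}$ and off-diagonal $-\beta_0,\dots,-\beta_{n-2}$. *From now on $0<\delta<a/2$.*

**LEMMA 1.2.1.** *For admissible runs whose size is small, depending on $\delta$, the spectrum of $K_n$ lies in $[a-\delta,A+\delta]$.*

*Proof.* Let $z=a-\delta/2$ and $S=(T-z)^{-1}$. Put

$$F_k=\langle v_k,Sv_k\rangle,\qquad G_k=\beta_k\langle v_{k+1},Sv_k\rangle,\qquad D_k=\beta_k^2F_kF_{k+1}-G_k-G_k^2.$$

Subtract $zv_k$ from (1.0.3), apply $S$, and take inner products with $v_k$ and with $\beta_kv_{k+1}-\beta_{k-1}v_{k-1}$. With errors $O(\|f_k\|)$, we find

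$$(\alpha_k-z)F_k=1+G_k+G_{k-1}, \tag{1.2.1}$$

$$(\alpha_k-z)(G_k-G_{k-1})=\beta_k^2F_{k+1}-\beta_{k-1}^2F_{k-1}+o_k-o_{k-1}.$$

Multiply the second relation by $F_k$ and substitute the first. This gives $D_k-D_{k-1}=O(\|f_k\|+\eta_k)$. Since $D_{-1}=0$, there is $\zeta=O(\sqrt\eta)$ which bounds every $|D_k|$ and every error in (1.2.1).

By Schwarz's inequality, $G_k^2\le\beta_k^2F_kF_{k+1}$. Hence $G_k\ge-\zeta$, and

$$\beta_k^2F_kF_{k+1}\le G_k+G_k^2+\zeta\le(1+G_k+2\zeta)(G_k+2\zeta).$$

Write a vector $y\in\mathbb R^n$ as $y_k=\sqrt{F_k}\,s_k$. Then

$$2|\beta_ky_ky_{k+1}|\le(1+G_k+2\zeta)s_k^2+(G_k+2\zeta)s_{k+1}^2 .$$

Summing, and using (1.2.1) and $F_k\ge1/A$ for $k<n$, we get

$$\langle y,(K_n-z)y\rangle\ge-5\zeta\sum s_k^2\ge-5A\zeta\|y\|^2.$$

This gives the lower bound for small $\eta$. The signs of the $\beta_k$ played no part, so the same argument with $-T$, $-K_n$ and $z=-A-\delta/2$ gives the upper bound. ∎

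**THEOREM 1.2.1.** *Let $\kappa_\delta=(A+\delta)/(a-\delta)$ and $\xi_j=\sqrt{2Ac_j}$. Under the assumptions of Lemma 1.2.1 we have $\xi_j\ge1$, and*

$$\|r_k\|\le2\sqrt{\kappa_\delta}\left(\frac{\sqrt{\kappa_\delta}-1}{\sqrt{\kappa_\delta}+1}\right)^k\|r_0\| \tag{1.2.2}$$

*for $k<n$. For $k\le n$,*

$$\|r_k\|\le C\exp\Big(-\frac1{2\sqrt\kappa}\sum_{j<k}\xi_j\Big)\|r_0\|. \tag{1.2.3}$$

*Proof.* That $\xi_j\ge1$ follows from (1.1.1). The pivots in Gaussian elimination on $K_n$ are the numbers $1/c_j$. Thus

$$\|r_k\|/\|r_0\|=\beta_0\cdots\beta_{k-1}/\det K_k=\beta_{k-1}|(K_k^{-1})_{k-1,0}|.$$

This is the norm of the $k$th residual of the linear CG method for $K_{k+1}$, started with the first coordinate vector as residual. The linear estimate [6, Theorem 1.2.2] says that $\langle r,K_{k+1}^{-1}r\rangle^{1/2}$ is multiplied in $k$ steps by at most twice the $k$th power of the Chebyshev ratio. With Lemma 1.2.1, this proves (1.2.2).

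Put $a'=a/2$. The pivots of $K_n-a'$ are positive; write them as $1/c_j-g_j$. Subtracting the two pivot recurrences gives

$$g_0=a',\qquad g_{j+1}=a'+\frac{t_j^2g_j}{1-c_jg_j},\qquad a'\le g_j<\frac1{c_j}\le2A.$$

Hence, for $k<n$,

$$\prod_{j<k}t_j^2=\frac{g_k}{a'}\prod_{j<k}(1-c_jg_j)\Big(1-\frac{a'}{g_{j+1}}\Big)\le4\kappa\exp\Big(-\sum_{0<j<k}\Big(c_jg_j+\frac{a'}{g_j}\Big)\Big).$$

Each term in the last sum is at least $2\sqrt{a'c_j}=\xi_j/\sqrt\kappa$. Since $\xi_j$ and $t_j$ are bounded, the term $j=0$ and the case $k=n$ affect only the constant. ∎

Estimate (1.2.3) says that long steps force extra decay. This will pay for the roughness which long steps create.

## 2. Nonlinear equations.

**2.0. The method in two norms.** We seek to solve $J(x)=0$, and place the solution at the origin. *Let $X\subset\mathfrak H$ be a Banach space carrying a further norm $\|\cdot\|_\infty$. Let $J$ map the set $\{x\in X:\|x\|_\infty\le1\}$ into $X$, with $J(0)=0$. We assume that*

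$$J(y)-J(x)=\int_0^1J'_{x+t(y-x)}(y-x)\,dt,$$

*where the $J'_x$ are bounded self-adjoint operators in $\mathfrak H$, norm continuous along segments, and $J_0'=T$. Finally, for constants $B$ and $0\le\theta\le1$, we assume*

$$\|J_x'-T\|\le B\|x\|_\infty,\qquad\|J(x)-Tx\|_X\le B\|x\|_\infty\|x\|_X, \tag{2.0.1}$$

$$\|T^nx\|_X\le B(2A)^n\|x\|_X\qquad(n\ge0), \tag{2.0.2}$$

$$\|x\|\le B\|x\|_X,\qquad\|x\|_\infty\le B\|x\|^{1-\theta}\|x\|_X^\theta. \tag{2.0.3}$$

The setting of [6, §2.1] corresponds to $X=\mathfrak H$ and $\theta=0$. In our application the three norms measure a gradient in $L^2$, $L^\infty$ and $H^m$.

The iteration starts with $p_0=r_0=-J(x_0)$. It takes $c_k$ to be the smallest positive root of $\langle J(x_k+cp_k),p_k\rangle=0$, and sets

$$x_{k+1}=x_k+c_kp_k,\qquad r_{k+1}=-J(x_{k+1}),\qquad p_{k+1}=r_{k+1}+b_kp_k .$$

The rules for $b_k$ are those of §1.0, with $\hat T_k=J'_{x_{k+1}}$. The iteration stops if a residual vanishes.

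Suppose that $\|x_0\|_X\le\epsilon$. We say that the iteration is *controlled to step $n$* if $x_0,\dots,x_n$ exist and $\|x_k\|_\infty\le\sqrt\epsilon\,\rho^k$ for $k\le n$. For small $\epsilon$ it is controlled to step $0$. A controlled iteration is a run of size $B\sqrt\epsilon$, with $T_k$ the mean of $J'$ over the $k$th step. It also satisfies $\|x_k\|\le(2/a)\|r_k\|$.

**LEMMA 2.0.1.** *Suppose that the runs so obtained are admissible, and that control to step $n$ implies*

$$\|x_n\|_\infty+\|p_n\|_\infty\le C\epsilon\rho^n, \tag{2.0.4}$$

*with $C$ independent of $n$ and $\epsilon$. Then, for small $\epsilon$, the iteration is well defined, converges to $0$ in $\|\cdot\|$ and $\|\cdot\|_\infty$, and satisfies (1.2.2) at every step.*

*Proof.* Assume control to step $n$, with $r_n\ne0$. For $0\le c\le2/a$ we have $\|x_n+cp_n\|_\infty\le C'\epsilon\rho^n\le\sqrt\epsilon\rho^{n+1}$. On this interval $\langle J(x_n+cp_n),p_n\rangle$ starts at $-\|r_n\|^2$ and has slope at least $\frac a2\|p_n\|^2\ge\frac a2\|r_n\|^2$. Hence $c_n$ exists and is at most $2/a$, and control extends to step $n+1$. Now apply Theorem 1.2.1. ∎

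**2.1. Convergence from smooth starting points.** Given a unit vector $y\in\mathfrak H$, we say that $x_0$ is *$\epsilon$-close along $y$* if $0<\|x_0\|_X\le\epsilon$ and $x_0/\|x_0\|$ is within $\epsilon$ of $y$ in $\mathfrak H$. By (2.0.1), we then have $v_0=-Ty/\|Ty\|+O(\epsilon)$, and so

$$\psi_0=\lambda\psi[y]/\|Ty\|+O(\epsilon)\quad\text{in }L^2(a,A). \tag{2.1.1}$$

**THEOREM 2.1.1.** *Under the assumptions of §2.0, let $\theta\le1/(4\sqrt\kappa)$.*

(i) *There is $\epsilon>0$, depending only on $a,A,B,\delta$, such that the conclusions of Lemma 2.0.1 hold for every protected rule whenever $\|x_0\|_X\le\epsilon$.*

(ii) *If $\psi[y]\ne0$, there is $\epsilon>0$, depending also on $\psi[y]$, such that they hold for every rule whenever $x_0$ is $\epsilon$-close along $y$.*

*Proof.* The runs are admissible, in case (ii) by (2.1.1). We verify (2.0.4).

Replace $\|x\|_X$ by the equivalent norm $\sup_n(2A)^{-n}\|T^nx\|_X$, in which $T$ has norm at most $2A$. Under control, (2.0.1) gives $\|r_k\|_X\le3A\|x_k\|_X$ for small $\epsilon$. Let

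$$Y_k=\max(3A\|x_k\|_X,\|p_k\|_X).$$

Then $Y_0\le C\epsilon$, and (1.1.1) gives

$$Y_{k+1}\le(1+3Ac_k+|b_k|)Y_k\le5Ac_kY_k=\tfrac52\xi_k^2Y_k\le e^{1.2\xi_k}Y_k .$$

Also $\|x_n\|+\|p_n\|\le C\|r_n\|$, and $\|r_0\|\le C\epsilon$. By (1.2.3) and (2.0.3),

$$\|x_n\|_\infty+\|p_n\|_\infty\le C\epsilon\exp\Big(-\Big[\frac{1-\theta}{2\sqrt\kappa}-1.2\,\theta\Big]\sum_{k<n}\xi_k\Big).$$

The bracket is at least $0.075/\sqrt\kappa>1/(14\sqrt\kappa)$, and $\xi_k\ge1$. This proves (2.0.4). ∎

**2.2. Convergence without extra smoothness.** Lemma 1.1.1 holds for every set $E$. The normalized residual therefore cannot abandon any substantial part of the absolutely continuous spectrum which it occupies at the start. We use this to bound its growth in $X$ directly.

**THEOREM 2.2.1.** *Let the assumptions of §2.0 hold with any $\theta\le1$, and let $a<A$. Suppose that the spectrum of $T$ in the complexification of $X$ lies in $[a,A]$, and that $\psi[y]>0$ almost everywhere on $[a,A]$. Then there is $\epsilon>0$ such that, for every rule and every $x_0$ which is $\epsilon$-close along $y$, the iteration converges to $0$ in $X$ and satisfies (1.2.2) at every step.*

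*Proof.* We may replace $\|\cdot\|_\infty$ by a sufficiently large multiple of $\|\cdot\|_X$. Put $\gamma=1/(5\sqrt\kappa)$.

We use two polynomial inequalities [2]. By Remez's inequality, a polynomial of degree $L$, bounded by $1$ on a subset of an interval of relative measure $1-s$, is bounded on the whole interval by the $L$th Chebyshev polynomial at $(1+s)/(1-s)$. By Bernstein's inequality, passage from the interval to the confocal ellipse of parameter $R>1$ costs at most $R^L$. Thus there are $\nu\in(0,(A-a)/2)$ and a contour $\mathcal C$ around $[a,A]$ with this property: for every $L$, a polynomial of degree at most $L$ which is bounded by $1$ on $[a,A]$ outside a set of measure $2\nu$ is bounded by $e^{\gamma L}$ on $\mathcal C$.

By (2.1.1) there is $\mu_1>0$ such that, for all small $\epsilon$, the set $\Sigma=\{\psi_0\ge\mu_1\}$ omits measure at most $\nu$ from $[a,A]$. In particular, a controlled run is admissible, and $t_k\ge1/C$ by Corollary 1 of §1.1. We shall choose $L$ large, and afterwards $\epsilon$ small.

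Up to errors of norm $O(\sqrt\eta)$ in $\mathfrak H$, (1.0.1) reads

$$\binom{v_{j+1}}{q_{j+1}}=M_j(T)\binom{v_j}{q_j},\qquad M_j(\lambda)=\frac1{t_j}\begin{pmatrix}1&-c_j\lambda\\1&t_j^2-c_j\lambda\end{pmatrix}. \tag{2.2.1}$$

These matrices are uniformly bounded on $[a,A]$ and have determinant $1$. Put $\Psi_j=(\Gamma v_j,\Gamma q_j)$, and fix a window $k\le j\le k+L\le n$.

Lemma 1.1.1, applied to $E=\{\lambda\in\Sigma:|\psi_j|<L^{-3}\}$, gives

$$|E|\le C(L^{-3}+\sqrt\eta)^{1/2}.$$

The set where $|\Psi_j|>L$ has measure at most $CL^{-2}$. The set where $|\Psi_{j+1}-M_j\Psi_j|>\eta^{1/4}$ has measure at most $C\sqrt\eta$. For large $L$ and then small $\eta$, the union of these sets over the window has measure at most $\nu$.

At any remaining $\lambda\in\Sigma$, consider the exact solution of the matrix recurrence which starts from $\Psi_k(\lambda)$. For small $\eta$, its length stays between $\frac12L^{-3}$ and $2L$ throughout the window. In positively oriented orthonormal frames aligned with this solution, $M_j(\lambda)$ is triangular. Its diagonal consists of the ratio of successive lengths and the reciprocal of that ratio, and its other entry is bounded. Consequently

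$$P(\lambda)=M_{k+L-1}(\lambda)\cdots M_k(\lambda)$$

has norm at most $CL(4L^4)^2\le C'L^9$.

The entries of $P$ are polynomials of degree at most $L$, so $\|P\|\le CL^9e^{\gamma L}$ on $\mathcal C$. Cauchy's integral formula for $T$ in $X$ now shows that $P(T)$ has norm at most $\frac12e^{2\gamma L}$ on $X\times X$, provided that $L$ is large.

Let $Y_j=\|v_j\|_X+\|q_j\|_X$ and $N(x)=J(x)-Tx$. Under control, $\|N(x_j)\|_X\le C\sqrt\epsilon\|x_j\|_X$. Since $T$ is invertible in $X$, it follows that

$$\|x_j\|_X+\|x_{j+1}\|_X\le C\|r_j\|Y_j.$$

Now $r_{j+1}=r_j-c_jTp_j-N(x_{j+1})+N(x_j)$ and $d_j=O(\epsilon^{1/4})$. The error in (2.2.1) therefore has norm at most $C\epsilon^{1/4}Y_j$ in $X\times X$. For small $\epsilon$ we conclude that

$$Y_{j+1}\le CY_j,\qquad Y_{k+L}\le e^{2\gamma L}Y_k.$$

Thus $Y_n\le Ce^{2\gamma n}Y_0$, where $C$ now depends on $L$. Since $\|r_0\|Y_0\le C\epsilon$ and $\|x_n\|_X\le C\|r_n\|_X$, (1.2.3) gives

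$$\|x_n\|_X+\|p_n\|_X\le C\epsilon\exp\Big(2\gamma n-\frac n{2\sqrt\kappa}\Big)\le C\epsilon\rho^n.$$

Lemma 2.0.1 completes the proof. ∎

**2.3. Quasilinear elliptic systems; independence of the mesh.** Let $\Omega$ be a flat $d$-dimensional torus or a bounded domain in $\mathbb R^d$ with $C^\infty$ boundary. Let $\mathfrak H$ consist of the scalar or vector valued $H^1$ functions with zero mean or zero boundary values, respectively. Put $\|u\|=\|\nabla u\|_{L^2}$ and $\|u\|_\infty=\|\nabla u\|_{L^\infty}$. Consider

$$f(u)=\int_\Omega\big(W(s,\nabla u)-g\cdot u\big)\,ds,$$

where $W(s,p)$ and $g$ are $C^\infty$ up to the boundary. *We assume that $u^*\in C^\infty(\bar\Omega)$ is a critical point, and that $\mathcal A(s)=W_{pp}(s,\nabla u^*(s))$ satisfies*

$$\int_\Omega\mathcal A\nabla v\cdot\nabla v\ge a\|v\|^2\quad(v\in\mathfrak H),\qquad\|\mathcal A(s)\|\le A\quad(s\in\Omega).$$

Fix an integer $m>d/2$. Let $V_h\subset\mathfrak H\cap W^{1,\infty}$, $0<h\le1$, be finite-dimensional spaces. *We assume that $\|v\|_\infty\le Ch^{-d/2}\|v\|$ on $V_h$, and that for $j=m,m+1$ each $u\in\mathfrak H\cap H^{j+1}$ has an approximation $I_hu\in V_h$ with*

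$$\|u-I_hu\|+h^{d/2}\|u-I_hu\|_\infty\le Ch^j\|u\|_{H^{j+1}}. \tag{2.3.1}$$

On the torus, examples are trigonometric polynomials of degree at most $1/h$, and Lagrange elements of fixed degree at least $m+1$ on quasi-uniform triangulations. We put $V_0=\mathfrak H$, and write $R_h$ for the orthogonal projection on $V_h$.

The CG method is applied to the gradient of $f$ in $V_h$. Each step requires one Poisson problem; the line search requires only integrals.

**THEOREM 2.3.1.** *Under these assumptions, let $m>2d\sqrt\kappa$. For every $\delta\in(0,a/2)$ there are $\epsilon,h_0>0$ with the following property. For $0\le h\le h_0$ there is a Galerkin solution $u_h^*\in V_h$ with $\|u_h^*-u^*\|\le Ch^{m+1}$. If $u_0\in\mathfrak H$ and $\|u_0-u^*\|_{H^{m+1}}\le\epsilon$, the CG method in $V_h$, started at $R_hu_0$ with any protected rule, converges to $u_h^*$ in $W^{1,\infty}$ and satisfies (1.2.2) at every step.*

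*Proof.* We use the following standard facts [15], [16], [25]. A divergence form system whose smooth complex coefficient tensor has positive definite Hermitian part, with right side $\operatorname{div}G$ and $G\in H^m$, has its Dirichlet or periodic solution in $H^{m+1}$, with the corresponding estimate. With $\theta=d/2m$,

$$\|G\|_{L^\infty}\le C\|G\|_{L^2}^{1-\theta}\|G\|_{H^m}^\theta .$$

Finally, for $[\,\cdot\,]=\|\cdot\|_{H^m}$ and smooth $Q$,

$$[FG]\le C(\|F\|_{L^\infty}[G]+[F]\|G\|_{L^\infty}),\qquad[Q(\cdot,F)]\le C(1+[F]), \tag{2.3.2}$$

where the last constant depends on a bound for $\|F\|_{L^\infty}$. We verify the assumptions of §2.0 uniformly in $h$. For $h=0$ the approximation errors below are absent.

*The strong norm.* For a field $F\in L^2$ put

$$[F]=\inf_G\big(\|G\|_{H^m}+h^{-m}\|F-G\|_{L^2}\big),$$

with $[F]=\|F\|_{H^m}$ when $h=0$. Let $X$ consist of the $v\in V_h$ for which $\|v\|_X=[\nabla v]$ is finite.

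The inequalities (2.3.2) hold for this norm, uniformly in $h$. To see this, extend $F$ periodically or by Stein's operator [24], which is bounded on $L^2$, $L^\infty$ and $H^m$. Convolve at scale $h$ with a kernel whose Fourier transform is smooth, compactly supported and equal to $1$ near $0$. The result $\tilde F$ satisfies

$$\|\tilde F\|_{L^\infty}\le C\|F\|_{L^\infty},\qquad\|\tilde F\|_{H^m}+h^{-m}\|F-\tilde F\|_{L^2}\le C[F].$$

Apply the $H^m$ inequalities to the smoothed fields, and estimate the differences in $L^2$.

Let $\Pi F\in\mathfrak H$ be the function whose gradient is the orthogonal projection of $F$ on gradients. Take $G$ nearly optimal in $[F]$ and put $u=\Pi G$. Then

$$\|u\|_{H^{m+1}}\le C[F],\qquad\|\Pi F-u\|\le2h^m[F]. \tag{2.3.3}$$

With (2.3.1), this gives $\|R_h\Pi F\|_X\le C[F]$.

*Interpolation.* For $v\in X$, take $u$ from (2.3.3) with $F=\nabla v$. Since $h^m\|v\|_X\le\|v\|$, we have $\|u\|\le3\|v\|$, and hence $\|u\|_\infty\le C\|v\|^{1-\theta}\|v\|_X^\theta$. The inverse inequality for $v-I_hu$ and (2.3.1) give

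$$\|v-u\|_\infty\le Ch^{m-d/2}\|v\|_X=C(h^m\|v\|_X)^{1-\theta}\|v\|_X^\theta .$$

Together with $\|v\|\le\|v\|_X$, this proves (2.0.3).

*The Galerkin solution.* On the ball $\|v-I_hu^*\|\le h^m$ in $V_h$ we have $\|v-u^*\|_\infty\le Ch^{m-d/2}$. For small $h$, the second derivative of $f$ is therefore at least $a/2$ there. The gradient at the center is $O(h^{m+1})$, so the minimum over the ball is attained at an interior point $u_h^*$ within $Ch^{m+1}$ of the center. It follows that the fields

$$E=\nabla(u_h^*-u^*),\qquad\Delta=W_{pp}(\cdot,\nabla u_h^*)-\mathcal A$$

are $O(h)$ both in $L^\infty$ and in $[\,\cdot\,]$. Translating $u_h^*$ to the origin, we have

$$J(x)=R_h\Pi\big(W_p(\cdot,\nabla u_h^*+\nabla x)-W_p(\cdot,\nabla u_h^*)\big),\qquad T=R_h\Pi(\mathcal A+\Delta)\nabla .$$

The spectrum of $T$ in $V_h$ lies in $[a-Ch,A+Ch]$.

*The remainder.* The first inequality in (2.0.1) is immediate. By Taylor's formula,

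$$J(x)-Tx=R_h\Pi\,Q(\cdot,E,\nabla x)(\nabla x,\nabla x)$$

with $Q$ smooth. The second inequality now follows from (2.3.2) and $\|x\|_\infty\le\min(1,C\|x\|_X)$.

*Powers of $T$.* Let $\Lambda=\Pi\mathcal A\nabla$. For complex $|z|>A$, the equation $(z-\Lambda)v=w$ is an elliptic system with coefficient tensor $z-\mathcal A$. After division by $z$, its Hermitian part is positive definite. Thus $\Lambda$ has spectral radius at most $A$ on $\mathfrak H\cap H^{m+1}$, and its $n$th power has norm at most $C(3A/2)^n$ there.

For $v,u$ as in the interpolation step,

$$(R_h\Lambda)^nv-\Lambda^nu=(R_h\Lambda)^n(v-u)+\sum_{j=1}^n(R_h\Lambda)^{n-j}(R_h-I)\Lambda^ju .$$

Since $\|R_h\Lambda\|\le A$, the right side has $\mathfrak H$-norm at most $Ch^m(3A/2)^n\|v\|_X$. Hence $\|(R_h\Lambda)^nv\|_X\le C(3A/2)^n\|v\|_X$. By (2.3.2), $T-R_h\Lambda$ has norm $O(h)$ on $X$. This gives (2.0.2) for small $h$.

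*Conclusion.* Choose $a_1<a$ and $A_1>A$, each within $\delta/4$ of the original bound, such that $\theta\le\frac14\sqrt{a_1/A_1}$. We have $\|R_hu_0-u_h^*\|_X\le C(\epsilon+h)$. Theorem 2.1.1(i) applies with $a_1,A_1,\delta/2$, and its constants do not depend on $h$. ∎

**COROLLARY 1.** *Let $h=0$ and $X=\mathfrak H\cap H^{m+1}$. In each of the following cases there is $\epsilon>0$ such that every rule, including Daniel's original one, converges to $u^*$ and satisfies (1.2.2) whenever $u_0-u^*$ is $\epsilon$-close along $y$.*

(i) *$m>2d\sqrt\kappa$ and $\psi[y]\ne0$.*

(ii) *$m>d/2$, $a<A$, $aI\le\mathcal A(s)\le AI$ pointwise, and $\psi[y]>0$ almost everywhere on $[a,A]$.*

*For a scalar problem with $d=1$ and $a=\min\mathcal A<\max\mathcal A=A$, condition* (ii) *holds for the directions of a dense $G_\delta$ subset of $X$.*

*Proof.* Case (i) is Theorem 2.1.1(ii). In case (ii), for every $z\notin[a,A]$ a complex multiple of $z-\mathcal A$ has positive definite Hermitian part. Elliptic regularity gives the spectral assumption of Theorem 2.2.1.

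For $d=1$, differentiation identifies $T$ with the compression of multiplication by $\mathcal A$ to functions of mean zero. The image of Lebesgue measure under $\mathcal A$ dominates a positive multiple of Lebesgue measure on $[a,A]$. By the Kato–Rosenblum theorem [13], a self-adjoint perturbation of finite rank preserves the absolutely continuous part up to unitary equivalence. Thus some vector in $\mathfrak H$ has almost everywhere positive density.

Let $O_j$ be the set of $y\in X$ for which $\psi[y]$ vanishes on a subset of $[a,A]$ of measure less than $1/j$. This condition is open in $\mathfrak H$, so $O_j$ is open, and it is nonempty because $X$ is dense in $\mathfrak H$. If $\phi\in O_j$ and $y\in X$, then $y+t\phi\in O_j$ for all but countably many $t$: where $\psi[\phi]>0$, the zero sets for distinct $t$ are disjoint. Hence $O_j$ is dense, and Baire's theorem applies. ∎

We have not verified the spectral conditions for general systems with $d\ge2$. Nor does Theorem 2.3.1 cover elements of low degree.

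**2.4. Necessity of the assumptions.** We first show that the number of derivatives in Theorem 2.3.1 has the right order in $\kappa$.

**THEOREM 2.4.1.** *Let $\kappa\ge1600$ and $m=\lfloor\sqrt\kappa/40\rfloor$. There is a scalar problem on the circle, satisfying the assumptions of §2.3 with $u^*=0$, and there are smooth starting points tending to $0$ in $C^{m+1}$, from which the method* (FR) *does not converge to $u^*$ in $H^1$.*

*Proof.* On $\mathbb R/2\pi\mathbb Z$ take

$$g=0,\qquad W=\mathcal A(s)\Phi(p),\qquad\mathcal A=a+(A-a)\sin^2s,\qquad\Phi'(p)=p\chi(p).$$

Here $\chi$ is smooth and even, $0\le\chi\le1$, $\chi=1$ on $[-1,1]$, and $\chi=0$ for $|p|\ge1+\nu$, where $\nu=1/(100(m+1))$.

We represent functions by their derivatives, and use data with $x(s+\pi)=-x(s)$. This symmetry is preserved and forces all means to vanish. The residual is therefore given pointwise by $r=-\mathcal A\Phi'(x)$.

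First consider the linear problem, in which $\chi\equiv1$. Let $r_0$ be the sum of two smooth functions with the above symmetry. The first is fixed, is supported where $\mathcal A\le A/8$, and has modulus $1$ where $\mathcal A\le A/16$. The second, the *spike*, is $\ell^m\phi((s-\pi/2)/\ell)$ near $\pi/2$, for a fixed bump $\phi$ and small $\ell$. Thus $x_0=-r_0/\mathcal A$ is bounded in $C^m$ as $\ell\to0$.

We have $r_j=P_j(\mathcal A)r_0$, where $P_j$ has degree $j$ and $P_j(0)=1$. Chebyshev's extremal property gives

$$\max_{[a,A/16]}|P_j|\ge\Big(\frac{\sqrt\kappa-4}{\sqrt\kappa+4}\Big)^j\ge e^{-9j/\sqrt\kappa}.$$

The maximum of a polynomial of degree $j$ on a fixed interval is at most $C(j+1)$ times its $L^2$ norm. Since $|\mathcal A'|\le A$, it follows that

$$\|r_j\|\ge e^{-9j/\sqrt\kappa}/C(j+1). \tag{2.4.1}$$

Let $n=\lceil(m+1)\log(1/\ell)\rceil$. If all zeros of $P_n$ were at most $A/4$, we would have $|P_n(\mathcal A)|\ge e^n$ on the spike. This would give $\|r_n\|\ge\ell^{-1/2}/C$, contrary to $\|r_n\|\le\sqrt\kappa\|r_0\|$.

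The zeros of $P_n$ are the Ritz values on the span of the orthonormal vectors $v_0,\dots,v_{n-1}$. Some unit vector in that span therefore has Rayleigh quotient above $A/4$, and hence squared norm at least $1/8$ on the spike. Consequently some $v_j$, $j<n$, has squared norm at least $1/8n$ there. By (2.4.1) and $m+1\le\sqrt\kappa/20$,

$$\max|x_j|\ge\ell^{-1/2+9/20}/Cn^{3/2}\ge\ell^{-3/100}$$

for small $\ell$.

Put $Y_k=\max_{i\le k}\max_s|x_i(s)|$. Since $Y_0\le C$ and $(1+\nu)^n\le2\ell^{-1/100}$, there is $k$ with

$$Y_{k+1}\ge\ell^{-1/100},\qquad Y_{k+1}>(1+\nu)Y_k.$$

Divide $x_0$ by a number which is at least $\max(Y_k,Y_{k+1}/2)$ and less than $Y_{k+1}/(1+\nu)$. The new starting points tend to zero in $C^m$. Their linear iterates satisfy $|x_i|\le1$ for $i\le k$, while $|x_{k+1}|>1+\nu$ on a nonempty open set $U$.

Return to the nonlinear problem. Its iteration agrees with the linear one up to $x_k$ and $p_k$. Wherever $|x_k+cp_k|>1$ with $c>0$, the signs of $p_k$ and $x_k+cp_k$ agree. The derivative of $f$ along this line is therefore at most its linear counterpart. So the nonlinear step is at least as long as the linear one, or does not exist.

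After this step, $|x_{k+1}|>1+\nu$ on $U$, the residual vanishes there, and $p_k$ has the sign of $x_{k+1}$. Since $b_i\ge0$ and $c_i>0$, induction shows that $|x_i|$ never decreases on $U$ thereafter. ∎

The same construction works on a $d$-dimensional torus, with functions of one coordinate. Finally, we show that the spectral condition in Theorem 2.1.1(ii) cannot be omitted.

**THEOREM 2.4.2.** *There is a strongly convex $C^\infty$ function on $\mathbb R^3$, with Hessian $\operatorname{diag}(\frac1{10},1,1)$ at its minimizer, and a sequence of starting points tending to the minimizer, for which the unprotected rule* (D) *gives $\|r_{k+1}\|=\frac35\|r_k\|\neq0$ for all $k\ge2$. The Chebyshev ratio for this Hessian is less than $0.52$.*

*Proof.* We use the orbit of Crowder and Wolfe [5]; see also [21]. On $\mathbb R\times\mathbb C$ let $T=\operatorname{diag}(\frac1{10},1)$. Take $|\zeta|=1$ with $\operatorname{Re}\zeta=-\frac15$, and put

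$$\tilde r_k=(\tfrac35)^k(1,\sqrt5\,\zeta^k),\qquad\tilde p_k=(\tfrac35)^k\big(\tfrac52,\tfrac{\sqrt5}8(5-3\zeta)\zeta^k\big).$$

Substitution gives

$$\tilde r_{k+1}=\tilde r_k-\tfrac85T\tilde p_k,\quad\tilde p_{k+1}=\tilde r_{k+1}+\tfrac9{25}\tilde p_k,\quad\langle\tilde r_{k+1},\tilde p_k\rangle=\langle\tilde p_{k+1},T\tilde p_k\rangle=0.$$

It remains to enter this orbit from standard starts arbitrarily near the solution.

Put $z=-T^{-1}\tilde r_1$ and $y_1=-\tilde p_0$. In the invariant plane spanned by $y_1$ and $Ty_1$, take a nonzero $e\perp Ty_1$. It is not an eigenvector, so there is $y_0\in y_1+\mathbb Re$ with $Ty_0$ parallel to $e$. Linear CG then goes from $y_0$ to $y_1$, and along $\tilde p_0$ to $0$.

Rescale $y_0,y_1$ by a common positive factor so that their norms avoid $\mathcal R=\{(\frac35)^i\|z\|:i\in\mathbb Z\}$. Let $\chi$ be smooth, equal to $1$ near $y_0$ and $y_1$, and compactly supported where the norm avoids $\mathcal R\cup\{0\}$. With $\epsilon_j=(\frac35)^{j^2}$ and $z_j=\epsilon_j^{\,j}z$, define

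$$f(x)=\tfrac12\langle x,Tx\rangle-\sum_{j\ge j_0}\chi(x/\epsilon_j)\langle Tz_j,x\rangle .$$

For large $j_0$ the supports are disjoint. The derivatives of order $i$ of the $j$th term are $O(\epsilon_j^{\,j+1-i})$. Thus $f$ is $C^\infty$, and its Hessian is uniformly as close to $T$ as we wish.

At $\epsilon_jy_i+z_j$, $i=0,1$, the gradient is $\epsilon_jTy_i$ and the Hessian is $T$. Line search roots are unique by convexity. Starting at $\epsilon_jy_0+z_j$, the method therefore passes through $\epsilon_jy_1+z_j$ and reaches $z_j$ along $\tilde p_0$. From there it follows a multiple of the displayed orbit, since the points of that orbit have norms in $\mathcal R$, where $f$ is locally the original quadratic. ∎
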